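# THE WORST-CASE PRICE OF LEARNED CONTROL VARIATES FOR UNBIASED SHAPLEY AND BANZHAF ESTIMATION FROM I.I.D. COALITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unbiased estimators of Shapley and Banzhaf values reduce variance with control variates learned from the sample. SLICE gates these controls, and its authors ask for conditions under which it never loses to its global-only baseline. We determine how small the worst-case loss can be. Our setting is $T$ i.i.d. coalitions of $n$ players, with $n,T\to\infty$, $\log T=o(n)$, and no known bound on the utilities. For the Shapley value with $n=o(T)$, every unbiased estimator that removes the size-wise means inflates the MSE of some game by a factor $1+(\frac{\pi}{2e}-o(1))\frac nT$. With predictable controls and equally weighted rounds, as in SLICE, the constant rises to $\frac\pi2$. A self-normalized gate attains both constants. By contrast, all but a fixed fraction of the linear component can be removed at an inflation of $1+\Theta(1/T)$. Finally, any unbiased estimator that gains a constant amount of normalized risk over debiased ADALINA on one $[0,1]$-valued game loses a factor $1+\Omega(1/T)$ to it on another game.

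## 1 INTRODUCTION

Shapley values and other semi-values (Dubey et al., 1981) score each of $n$ players by a weighted average of its marginal contributions to a utility $U$. The average has exponentially many terms, so it is usually estimated from $T$ random coalitions. Recent estimators learn a control variate from these coalitions. ADALINA (Li et al., 2026) learns a constant, Witter et al. (2025) and Liu et al. (2026) learn a surrogate, and SLICE (Anonymous, 2027) learns size-wise means and a linear term.

A learned control can increase the error. Earlier work treats this in two ways (Section F). One line computes the increase for a specified estimator (Lavenberg & Welch, 1981; Mani et al., 2026). The other shows that no unbiased estimator uniformly improves on the Horvitz–Thompson estimator, without saying how much a competitor must lose (Godambe & Joshi, 1965). Neither identifies the smallest loss that a good gate could achieve.

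SLICE makes this question concrete. It activates a coefficient only when a test statistic is large. Its Corollary 5.9 says that it does no worse than its global-only baseline whenever an estimation penalty is at most an oracle gain. Its Section H asks for batch sizes and warm-up lengths that guarantee this condition.

Say that an estimator has *price* $\mathsf P$ if its MSE is at most $1+\mathsf P/T$ times that of a baseline on every game. For i.i.d. sampling with $n,T\to\infty$ and $\log T=o(n)$, we prove the following.

- **A lower bound for all unbiased estimators.** Removing the variance of one game $U_0$ that satisfies a mild regularity condition costs at least $(1/e-o(1))\kappa$, where $\kappa=\|U_0\|_2^2/\|U_0\|_1^2$. Predictable estimators pay at least $(1-o(1))\kappa$ (Theorem 5.1).
- **A gate that attains both constants** when $|U_0|$ has one nonzero value and $\kappa=o(n)$ (Corollary 5.3). In this case predictability costs exactly a factor $e$.
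- **No free improvement of debiased ADALINA.** A constant gain on any one $[0,1]$-valued game forces a price bounded away from zero (Theorem 5.4).
- **The prices of SLICE's two controls** when $n=o(T)$. Shapley size-wise means cost $\pi n/(2e)$ asymptotically, or $\pi n/2$ if fitted predictably. The linear term has equally many parameters, yet costs $\Theta(1)$ at any fixed accuracy. No batch size, warm-up or gate gains a constant factor on the central Shapley stratum while satisfying Corollary 5.9 on all games (Section 6).

## 2 PRELIMINARIES

### 2.1 Semi-values and sampling

Let $N=[n]$, $u_S=U(S)$ and $\Omega=\{S:\emptyset\ne S\subsetneq N\}$. We treat the Shapley value, $p_s=(s-1)!(n-s)!/n!$, and the Banzhaf value, $p_s=2^{1-n}$. Write $|\cdot|$ for the Euclidean norm. For $S\in\Omega$, put

$$(w_S)_i=p_{|S|}\mathbf 1\{i\in S\}-p_{|S|+1}\mathbf 1\{i\notin S\},\qquad Z=\sum_{S\in\Omega}|w_S|,\qquad Q(S)=\frac{|w_S|}{Z},\qquad z_S=\frac{w_S}{|w_S|}.$$

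Then $Q$ is the sampling law of ADALINA and SLICE. Let $q_s=Q(|S|=s)$. The semi-value is $Z\Phi(U)$ plus a known function of $u_\emptyset$ and $u_N$, where

$$\Phi(U):=\mathbb E_Q[u_Sz_S].$$

We therefore estimate $\Phi$. Norms $\|\cdot\|_p$ are taken in $L^p(Q)$. Let $\mu$ and $\sigma^2$ be the mean and variance of $U$ under $Q$, and put

$$V(U)=\|U\|_2^2-|\Phi(U)|^2,\qquad V_0=V(U-\mu).$$

**All asymptotic statements refer to sequences with $n,T\to\infty$ and $\log T=o(n)$.** Call $S\in\Omega$ *light* if $Q(S)\le T^{-4}$ and *heavy* otherwise. Denote these two sets by $\mathcal L$ and $\mathcal H$.

**Lemma 2.1.** *We have $\Phi(1)=\Phi(\mathbf 1_{\mathcal L})=0$, $Q(\mathcal H)\to0$, and $|\Phi(f)|^2\le\|f\|_2^2/(n-1)$ for all $f$. For the Shapley value, $\Phi(1)=0$ and the last inequality also hold conditionally on $|S|$.*

### 2.2 Estimators and predictability

An estimator $\delta$ is a function of i.i.d. draws $S_1,\dots,S_T\sim Q$, their utilities, $u_\emptyset$, $u_N$, and independent randomness. It is *unbiased* if $\mathbb E\delta=\Phi(U)$ for every real-valued game. Its normalized risk is

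$$\mathcal R(\delta,U)=T\,\mathbb E|\delta-\Phi(U)|^2 .$$

It is *predictable* if

$$\delta=\frac1T\sum_{t=1}^T\big(u_{S_t}z_{S_t}-c_t(S_t)\big),$$

where $c_t:\Omega\to\mathbb R^n$ has $Q$-mean zero and is determined by the information $\mathcal F_{t-1}$ available before round $t$. SLICE has this form for every batch size, warm-up and gate. Martingale orthogonality gives

$$\mathcal R(\delta,U)=\frac1T\sum_t\mathbb E\|Uz-\Phi(U)-c_t\|_2^2=V(U)+\frac1T\sum_t\mathbb E\big[\|c_t\|_2^2-2\langle Uz,c_t\rangle_Q\big].\tag{1}$$

### 2.3 Baselines and price

The *plain* estimator has $c_t=0$ and risk $V(U)$.

*Debiased ADALINA* is $\frac1{T-1}\sum_t(u_{S_t}-\bar u)z_{S_t}$, where $\bar u$ is the sample mean. Its risk is

$$\mathcal R_{\rm A}(U)=V_0+\frac{\sigma^2+|\Phi(U)|^2}{T-1}\le\frac{T\sigma^2}{T-1}.\tag{2}$$

SLICE's *global-only* estimator, with batch size $B\le T$, has $c_t=\gamma_tz$. Here $\gamma_t$ averages $u_\emptyset$, $u_N$ and the first $m_t=B\lfloor (t-1)/B\rfloor$ sampled utilities. Its risk satisfies

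$$0\le\mathcal R_{\rm G}(U)-V_0-\frac{\Lambda\sigma^2}{T}\le\Big(\frac{u_\emptyset+u_N}2-\mu\Big)^2,\qquad \Lambda:=\sum_{t=1}^T\frac{m_t}{(m_t+2)^2}=\log\frac TB+O(1).\tag{3}$$

**Definition 2.2 (Price).** *$\mathsf P(\delta)$ is the least $P\in[0,\infty]$ such that $\mathcal R(\delta,U)\le(1+P/T)V(U)$ for every game $U$. Replacing $V$ by $\mathcal R_{\rm A}$ or $\mathcal R_{\rm G}$ defines $\mathsf P_{\rm A}$ or $\mathsf P_{\rm G}$.*

**Definition 2.3 (Regular games).** *A sequence of games $U_0$ is* regular *if*

$$\|U_0\|_2=1,\qquad \|U_0\|_\infty^2=o(T),\qquad \|U_0\mathbf 1_{\mathcal H}\|_2\to0 .$$

*Put $\kappa=\|U_0\|_1^{-2}$, so that $1\le\kappa\le\|U_0\|_\infty^2$. The game is* flat *if $|U_0|$ has one nonzero value on $\Omega$, in which case $\kappa=\|U_0\|_\infty^2$. An estimator* cancels *$U_0$ if $\mathcal R(\delta,U_0)\to0$.*

Every uniformly bounded sequence of unit-norm games is regular.

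## 3 MOTIVATIONS

This section is informal.

**A game that opens the gate.** Suppose that an estimator cancels a $\pm1$-valued game $h$. Replace each $h(S)$ by $-Th(S)$ with probability about $1/T$. The new game has variance about $T$, and its values have mean zero, so no control helps. With probability about $1/e$, the sample contains no altered coalition. The estimator then behaves as it does on $h$ and subtracts a useless control of unit variance. Its relative loss is $1/(eT)$.

**Why predictability costs more.** Make the alterations $x$ times more frequent and $x$ times smaller, so that the variance is $T/x$. A predictable estimator keeps subtracting the control until it meets the first alteration, after about $T/x$ rounds. It cannot undo those rounds. Its relative loss approaches $1/T$ as $x$ grows.

**What must be proved.** A general unbiased estimator need not subtract a control, and it might recover its loss on samples that contain alterations. It might also recover the loss by estimating the global mean better than ADALINA does. Theorems 5.1 and 5.4 exclude these two possibilities. Theorem 5.2 shows that, for a suitable gate, no game is asymptotically worse than the ones above.

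## 4 METHOD

### 4.1 Control systems

A *$(K,\chi)$-control system* is a family $W_1,\dots,W_d:\Omega\to\mathbb R^n$ with $Q$-mean zero, orthonormal in $L^2(Q)$, such that

$$\sum_j\langle z_S,W_j(S)\rangle^2\le K\quad\text{for all }S,\qquad \sum_j|\mathbb E_Q[aW_j]|^2\le\chi\|a\|_2^2\quad\text{for all }a:\Omega\to\mathbb R .$$

Put $X_j(S)=u_S\langle z_S,W_j(S)\rangle$ and $b_j=\mathbb E_QX_j$. Subtracting $\sum_j\beta_jW_j$ from $Uz$ changes its variance by $\sum_j(\beta_j^2-2b_j\beta_j)$. The oracle risk is therefore $V(U)-|b|^2$. We use two systems, verified in Section C.1.

- **One game $h$**, with $\|h\|_2=1$ and $\|h\|_\infty\le M$. Take $W=(hz-\Phi(h))/\sqrt{V(h)}$. Then $K=(1+o(1))M^2$, $\chi=M^2/(n-2)$, and the oracle risk is $\min_cV(U-ch)$.
- **Shapley size-wise means.** Take $W_s(S)=\mathbf 1\{|S|=s\}z_S/\sqrt{q_s}$. Then $K=1/q_{\lfloor n/2\rfloor}\sim\pi n/2$, $\chi=1/(n-1)$, and the oracle risk is $V(U-\mathbb E_Q[U\mid |S|])$.

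### 4.2 A self-normalized gate

For a threshold $\tau\ge12$ and $x\in\mathbb R^t$, define

$$\Gamma(x)=\frac1t\operatorname{sgn}\Big(\sum_ix_i\Big)\Big(\Big|\sum_ix_i\Big|-\tau|x|\Big)_+ .$$

**Lemma 4.1 (Cost of the gate).** *Let $X_1,X_2,\dots$ be i.i.d. with mean $b$ and second moment $v<\infty$. Put $\beta_t=\Gamma(X_1,\dots,X_t)$ and $\ell_t=\mathbb E[\beta_t^2-2b\beta_t]$.*

1. *$\ell_t\le-b^2+(1+\tau)^2v/t$.*
2. *For each integer $t_0\ge1$ there is $\varphi\in(0,1]$ such that, with an absolute constant $C$,*

$$\ell_t\le v\Big(\varphi^{t-1}(1-\varphi)+\frac{C}{t\sqrt\tau}\Big)\qquad\text{for all }t_0\le t\le\sqrt\tau\,t_0 .$$

At $b=0$, the ungated sample mean has $\ell_t=v/t$. The gate replaces $1/t$ by a geometric probability. Its maximum over $\varphi$ is asymptotically $1/(et)$, and its sum over $t$ is at most $1$. These are our two constants.

### 4.3 The estimators

Both estimators have the form

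$$\frac1T\sum_{t=1}^T\Big(u_{S_t}z_{S_t}-\sum_j\beta_{j,t}W_j(S_t)\Big).$$

- **$\delta^{\rm pred}$.** Let $t_0=\lceil T/\sqrt\tau\rceil$. Set $\beta_{j,t}=0$ for $t\le t_0$, and $\beta_{j,t}=\Gamma\big((X_j(S_i))_{i<t}\big)$ afterwards.
- **$\delta^{\rm loo}$.** Set $\beta_{j,t}=\Gamma\big((X_j(S_i))_{i\ne t}\big)$.

Each is unbiased because $\beta_{j,t}$ is independent of $S_t$. The first keeps two running sums per control. For size-wise means, it needs $O(n)$ memory and $O(n)$ arithmetic per query.

## 5 THEORY

### 5.1 Lower bounds

**Theorem 5.1.** *Let $U_0$ be regular. Let $\delta$ be unbiased, with $\mathcal R(\delta,U_0)\le r^2$ for a constant $r\in[0,1)$.*

1. *$\mathsf P(\delta)\ge\big((1-r)^2/e-o(1)\big)\kappa$.*
2. *If $\delta$ is predictable, then $\mathsf P(\delta)\ge\big(1-e^{-x}-2rx-o(1)\big)\kappa$ for every constant $x>0$.*

*If $U_0(\emptyset)+U_0(N)=0$, the same bounds hold for $\mathsf P_{\rm G}(\delta)+\Lambda$.*

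The estimator may be nonlinear, may know $U_0$, and has no limit on time or memory. If it cancels $U_0$, the two bounds become $(1/e-o(1))\kappa$ and $(1-o(1))\kappa$.

### 5.2 Matching upper bounds

**Theorem 5.2.** *Consider a $(K,\chi)$-control system with $K=o(T)$.*

1. *With $\tau=(T/K)^{1/3}$, we have $\mathsf P(\delta^{\rm pred})\le(1+o(1))K$.*
2. *If $\chi\to0$ and $\tau=\min(T/K,1/\chi)^{1/3}$, then $\mathsf P(\delta^{\rm loo})\le(1/e+o(1))K$.*

*In both cases $\mathcal R(\delta,U)\le V(U)-|b|^2+o(1)\|U\|_2^2$ for all games $U$. The $o(1)$ terms depend only on $n,T,K,\chi$.*

**Corollary 5.3 (Exact price).** *Let $h$ be regular and flat, with $M=\|h\|_\infty$. The least price of a predictable estimator that cancels $h$ is $(1+o(1))M^2$. If $M^2=o(n)$, the least price of an unbiased estimator that cancels $h$ is $(1/e+o(1))M^2$.*

### 5.3 The ADALINA baseline

By (2), debiased ADALINA already spends a relative $1/T$ on estimating $\mu$. This can exceed the loss in Theorem 5.1. The next result shows that this spending cannot pay for a further control.

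**Theorem 5.4.** *For every $\rho>0$ there is $c(\rho)>0$ with the following property. If $\delta$ is unbiased and $\mathcal R(\delta,U_0)\le\mathcal R_{\rm A}(U_0)-\rho$ for some game $U_0$ with values in $[0,1]$, then $\mathsf P_{\rm A}(\delta)\ge c(\rho)-o(1)$.*

## 6 CONSEQUENCES FOR SLICE

**The two controls.** Let $h_*=\mathbf 1\{|S|=\lfloor n/2\rfloor\}/\sqrt{q_{\lfloor n/2\rfloor}}$. The oracle size-wise mean control removes all of its variance.

**Corollary 6.1 (Size-wise means).** *Consider the Shapley value with $n=o(T)$. Among estimators that cancel $h_*$, the least price is*

$$(1+o(1))\frac{\pi n}{2e}\ \text{ for unbiased estimators},\qquad(1+o(1))\frac{\pi n}{2}\ \text{ for predictable estimators}.$$

*This holds for both $\mathsf P$ and $\mathsf P_{\rm G}$. The upper bounds are attained while fitting all $n-1$ size-wise means.*

Let $\Pi$ be the $L^2(Q)$ projection onto SLICE's linear class $\{S\mapsto\langle b,\mathbf 1_S\rangle:b\perp\mathbf 1_n\}$.

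**Corollary 6.2 (Linear term).** *Fix $\epsilon\in(0,1)$ and let $n=o(T)$. For large $n$, some predictable estimator has $\mathsf P=O(\epsilon^{-2})$ and satisfies*

$$\mathcal R(\delta,U)\le\|U-\Pi U\|_2^2+\epsilon\|U\|_2^2\quad\text{for all }U .$$

*Every unbiased estimator with this guarantee has $\mathsf P\ge(1-\sqrt\epsilon)^2/e-o(1)$.*

**The dominance condition.** By SLICE's Theorem 5.8, the condition in its Corollary 5.9 is equivalent to $\mathcal R(\mathrm{SLICE},U)\le\mathcal R_{\rm G}(U)$.

**Corollary 6.3.** *Run SLICE with any batch size and any predictable rule for its coefficients $\beta$. For large $n$, that condition fails on some game in each of the following cases.*

1. *The value is Shapley's, $n=o(T)$, and $\mathcal R(\mathrm{SLICE},h_*)\le r^2$ for a constant $r<1$. In this case $\mathsf P_{\rm G}=\Omega(n)$.*
2. *The size-wise mean control is switched off, and $\mathcal R(\mathrm{SLICE},U_0)\le\mathcal R_{\rm G}(U_0)-\rho$ for some regular $U_0$ and constant $\rho>0$.*

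The global-only baseline wastes $\Lambda\sigma^2/T$ in (3). An unbiased estimator that is not predictable can spend this amount on a control, up to a sharp threshold.

**Corollary 6.4 (Threshold for dominance).** *Fix $\epsilon>0$ and let $T/B\to\infty$. Let $h$ be regular and flat, with $Q$-mean zero, $h(\emptyset)=h(N)=0$ and $M=\|h\|_\infty$. An unbiased estimator that cancels $h$ and has $\mathsf P_{\rm G}=0$ for all large $n$*

- *exists if $M^2\le(e-\epsilon)\log(T/B)$;*
- *does not exist if $M^2\ge(e+\epsilon)\log(T/B)$.*

## 7 CONCLUSION

Under i.i.d. sampling with no known utility bound, an unbiased estimator that gains a constant factor over plain sampling on a regular game must lose on another game. For flat controls and for Shapley size-wise means, we found the least possible loss, including its constant, in the regimes stated above. A self-normalized soft threshold attains it, and fitting only on the past multiplies it by $e$.

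## A AUXILIARY IDENTITIES

### A.1 Proof of Lemma 2.1

Both values satisfy $w_{N\setminus S}=-w_S$. This gives $\Phi(1)=\Phi(\mathbf 1_{\mathcal L})=0$.

The matrix $\mathbb E_Qzz^\top$ is permutation invariant and has trace $1$. Its eigenvalue on $\mathbf 1_n^\perp$ is thus at most $1/(n-1)$. Its remaining eigenvalue is $\mathbb E_Q\langle z,\mathbf 1_n\rangle^2/n$. This is zero for the Shapley value, where $z_S\perp\mathbf 1_n$. For the Banzhaf value it equals $\mathbb E_Q(2|S|-n)^2/n^2\le1/n$. Cauchy–Schwarz now bounds $|\Phi(f)|$. For the Shapley value the argument also applies within each size. There the conditional mean of $z$ is both parallel and orthogonal to $\mathbf 1_n$, so it is zero.

For the Banzhaf value, $Q$ is uniform and $\mathcal H$ is eventually empty. For the Shapley value,

$$q_s=\frac{1}{(\pi+o(1))\sqrt{s(n-s)}},\qquad Q(S)\le\binom ns^{-1}\le2^{-\min(s,n-s)}\quad(s=|S|).$$

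Heavy coalitions thus have $\min(s,n-s)<4\log_2T$, and their mass is $O(\sqrt{\log T/n})$. ∎

### A.2 Baseline risks

Debiased ADALINA is shift invariant, so take $\mu=0$. It equals

$$\frac1T\sum_tu_{S_t}z_{S_t}-\frac1{T(T-1)}\sum_{i\ne t}u_{S_i}z_{S_t}.$$

The two terms are uncorrelated, and the second has second moment $(\sigma^2+|\Phi|^2)/(T(T-1))$. This gives (2).

For (3), use (1) together with

$$V(U-\gamma)=V_0+(\gamma-\mu)^2,\qquad\mathbb E(\gamma_t-\mu)^2=\frac{m_t\sigma^2+(u_\emptyset+u_N-2\mu)^2}{(m_t+2)^2}.$$

A full batch with $m_t=kB$, $k\ge1$, contributes between $k/(k+2)^2$ and $1/k$ to $\Lambda$.

### A.3 Horvitz–Thompson sums

Let $D$ be the set of distinct light coalitions in the sample, and put $\iota_S=1-(1-Q(S))^T$. Define

$$H(a)=\sum_{S\in D}\frac{Q(S)}{\iota_S}a(S)z_S .$$

In the lower bounds we may assume that all risks are finite, since otherwise the price is infinite.

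**Lemma A.1 (Godambe–Joshi decomposition).** *Let $U$ be a random game, independent of the sample. Suppose its light values are independent and finitely supported, and its other values are deterministic. Put $f=\mathbb EU$ and $\bar v=\mathbb E\|U-f\|_2^2$. For unbiased $\delta$,*

$$\mathbb E\,\mathcal R(\delta,U)\ge(1-T^{-3})\bar v+T\,\mathbb E|g|^2,\qquad g:=\delta-\Phi(f)-H(U-f).$$

*Proof.* With $\xi=U-f$,

$$\delta-\Phi(U)=g+\sum_{S\in\mathcal L}\Big(\frac{\mathbf 1\{S\in D\}}{\iota_S}-1\Big)Q(S)\xi_Sz_S .$$

Unbiasedness gives $\mathbb E[g\mid U]=0$, so $\mathbb E[g\xi_S]=0$. On $\{S\notin D\}$, $g$ does not involve $\xi_S$, so $\mathbb E[g\xi_S\mathbf 1\{S\notin D\}]=0$. The two terms are therefore orthogonal. The second has second moment

$$\sum_{S\in\mathcal L}Q(S)^2(1/\iota_S-1)\,\mathbb E\xi_S^2\ge(T^{-1}-T^{-4})\bar v,$$

because $\iota_S\le TQ(S)$. ∎

**Lemma A.2.** *Let $a$ be deterministic and supported on $\mathcal L$, with $\|a\|_2=O(1)$ and $\|a\|_\infty^2=o(T)$. For any events $E$ with $\mathbb P(E)\to1$,*

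$$T\,\mathbb E\big[|H(a)-\Phi(a)|^2\mathbf 1_E\big]=\|a\|_2^2+o(1).$$

*Proof.* Let $\bar H=T^{-1}\sum_ta(S_t)z_{S_t}$. For light $S$ we have $1\le TQ(S)/\iota_S\le1+T^{-3}$. Some light coalition is drawn twice with probability at most $T^{-2}$. Outside that event $|H(a)-\bar H|\le T^{-3}\|a\|_\infty$, and always $|H(a)-\bar H|\le3\|a\|_\infty$. Hence $T\mathbb E|H(a)-\bar H|^2=o(1)$.

The vector $Y=\sqrt T(\bar H-\Phi(a))$ satisfies

$$\mathbb E|Y|^2=V(a)=\|a\|_2^2+o(1),\qquad\mathbb E|Y|^4\le3V(a)^2+4\|a\|_\infty^2V(a)/T=O(1).$$

By Cauchy–Schwarz, the complement of $E$ contributes $o(1)$. ∎

## B PROOF OF THEOREM 5.1

**The random game.** Fix $x>0$, and put

$$L=U_0\mathbf 1_{\mathcal L},\qquad f=U_0\mathbf 1_{\mathcal H},\qquad A=T\|U_0\|_1/x .$$

Independently for each light $S$, alter $U_0(S)$ to $-A\operatorname{sgn}L(S)$ with probability $|L(S)|/(A+|L(S)|)$. Call the resulting game $U$.

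Each light value has mean $0$ and variance $A|L(S)|$. Thus $\mathbb EU=f$ on $\Omega$, and $\bar v=A\|L\|_1\le T/(x\kappa)$. Since $\|f\|_2\to0$ and $\kappa=o(T)$,

$$J:=\mathbb E\|U\|_2^2=\bar v+o(1)\le(1+o(1))\frac{T}{x\kappa}.\tag{4}$$

Both $\mathbb E\mu^2$ and $\mathbb E|\Phi(U)|^2$ are at most $\|f\|_2^2+T^{-4}\bar v=o(1)$.

Given the sampled coalitions, let $\omega_t$ be the probability that none of the first $t$ was altered. Then

$$\omega_t\ge\prod_{i\le t}\big(1+|L(S_i)|/A\big)^{-1}\ge\exp\Big(-\sum_{i\le t}|L(S_i)|/A\Big).$$

The last sum has mean at most $xt/T$ and variance at most $x^2\kappa/T=o(1)$.

**Unbiased estimators.** Take $x=1$. By Chebyshev's inequality, $\omega_T\ge1/e-o(1)$ on an event $E$, determined by the sampled coalitions, with $\mathbb P(E)\to1$. If no sampled coalition was altered, $\delta$ returns its output $\delta(U_0)$ on the game $U_0$. In Lemma A.1 we then have

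$$g=[\delta(U_0)-\Phi(U_0)]-[H(L)-\Phi(L)].$$

Lemma A.2 and the triangle inequality in $L^2$, restricted to $E$, give $T\mathbb E|g|^2\ge(1-r)^2/e-o(1)$. Therefore

$$\mathbb E\,\mathcal R(\delta,U)\ge J+\Delta-o(1)\tag{5}$$

with $\Delta=(1-r)^2/e$.

**Predictable estimators.** Let $f_t=\mathbb E[U\mid\mathcal F_{t-1}]$. It equals $U$ on the light coalitions already seen and $f$ elsewhere. Hence

$$\mathbb E\|f_t\|_2^2\le\|f\|_2^2+T^{-3}\bar v=:\eta^2=o(1).$$

After averaging (1) over $U$, we may replace $U$ by $f_t$ in the inner product. Using $2\|f_t\|_2\|c_t\|_2\le\eta\|c_t\|_2^2+\|f_t\|_2^2/\eta$, we obtain

$$\mathbb E\,\mathcal R(\delta,U)\ge J-o(1)+\frac{1-\eta}T\sum_t\mathbb E\|c_t\|_2^2 .$$

Let $c_t^0$ be the control used on $U_0$. Since $y^2\ge1-2(1-y)_+$ for $y\ge0$, Jensen's inequality gives

$$\mathbb E\|c_t\|_2^2\ge\mathbb E\big[\omega_{t-1}\|c_t^0\|_2^2\big]\ge e^{-x(t-1)/T}-2\,\mathbb E(1-\|c_t^0\|_2)_+ .$$

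Because $V(U_0)\to1$,

$$(1-\|c_t^0\|_2)_+\le\|U_0z-\Phi(U_0)-c_t^0\|_2+o(1).$$

By (1) and Cauchy–Schwarz, the expectation of the right side averages over $t$ to at most $r+o(1)$. So (5) holds with $\Delta=(1-e^{-x})/x-2r$.

**From risk to price.** By definition, $\mathbb E\mathcal R(\delta,U)\le(1+\mathsf P/T)J$. With (4) and (5), this gives $\mathsf P\ge(x\Delta-o(1))\kappa$, which proves both bounds.

For $\mathsf P_{\rm G}$, we may assume $\mathsf P_{\rm G}\le\kappa=o(T)$, since $x\Delta\le1$. If $U_0(\emptyset)+U_0(N)=0$, then (3) gives $\mathbb E\mathcal R_{\rm G}(U)\le(1+\Lambda/T)J+o(1)$. Now (5) yields

$$(1+o(1))(\mathsf P_{\rm G}+\Lambda)J/T\ge\Delta-o(1),$$

and (4) finishes the proof. ∎

## C ANALYSIS OF THE GATE

### C.1 The two control systems

For one game $h$, Lemma 2.1 gives $|\Phi(h)|^2\le1/(n-1)$ and $V(h)\ge(n-2)/(n-1)$. Hence

$$\langle z,W\rangle^2\le\frac{(M+|\Phi(h)|)^2}{V(h)}=(1+o(1))M^2,\qquad|\mathbb E_Q[aW]|^2=\frac{|\Phi((a-\mathbb E_Qa)h)|^2}{V(h)}\le\frac{M^2\|a\|_2^2}{n-2}.$$

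For Shapley sizes, the $W_s$ are centered, have unit norm and have disjoint supports. Also $\sum_s\langle z_S,W_s(S)\rangle^2=1/q_{|S|}$, which is largest at the central size. The conditional form of Lemma 2.1 gives

$$|\mathbb E_Q[aW_s]|^2\le\frac{q_s\,\mathbb E_Q[a^2\mid|S|=s]}{n-1}.$$

Summing over $s$ gives $\chi=1/(n-1)$.

### C.2 Proof of Lemma 4.1

Let $X=(X_1,\dots,X_t)$, with average $\bar X$. Then $|\beta_t-b|\le|\bar X-b|+\tau|X|/t$. Minkowski's inequality proves part 1.

For part 2, write $\beta_t=\psi\bar X$ with $\psi\in[0,1]$. By convexity,

$$\beta_t^2-2b\beta_t\le\psi\big((\bar X-b)^2-b^2\big).\tag{6}$$

This settles the case of zero variance. Otherwise rescale so that $\xi_i=X_i-b$ has variance $1$. Then $v\ge1$, so it suffices to prove the bound with $v$ replaced by $1$. Put $\Sigma=\sum_{i\le t}\xi_i$ and $\Xi=(\sum_{i\le t}\xi_i^2)^{1/2}$.

Suppose the right side of (6) is positive and $\beta_t\ne0$. Then $t|b|<|\Sigma|$ and $\tau|X|<|\sum_iX_i|\le2|\Sigma|$. Cauchy–Schwarz also forces $\tau<\sqrt t$. Thus $\Xi\le|X|+\sqrt t\,|b|\le3|\Sigma|/\tau$. Consequently,

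$$\ell_t\le t^{-2}\,\mathbb E[\Sigma^2\mathbf 1_F],\qquad F=\{\Xi\le3|\Sigma|/\tau\}.$$

**Moderate sums.** Put $c=\sqrt\tau/t_0$ and $\varphi=\mathbb Ee^{-c\xi_1^2}$. On $F\cap\{\Sigma^2\le\sqrt\tau\,t\}$ we have $c\,\Xi^2\le9/\sqrt\tau$. This event therefore contributes at most $e^{9/\sqrt\tau}\,\mathbb E[\Sigma^2e^{-c\Xi^2}]$. By independence,

$$\mathbb E[\Sigma^2e^{-c\Xi^2}]=t\varphi^{t-1}\mathbb E[\xi_1^2e^{-c\xi_1^2}]+t(t-1)\varphi^{t-2}\big(\mathbb E[\xi_1e^{-c\xi_1^2}]\big)^2 .$$

Since $ye^{-y}\le1-e^{-y}$, the first expectation is at most $(1-\varphi)/c$. The second is a covariance with a $[0,1]$-valued variable of mean $\varphi$, so its square is at most $\varphi(1-\varphi)$. The total contribution is at most

$$e^{9/\sqrt\tau}(1+\tau^{-1/2})\,t^2\varphi^{t-1}(1-\varphi).$$

**Large sums.** We use the inequality of Fuk & Nagaev (1971):

$$\mathbb P(\Sigma\ge x,\ \max_i\xi_i\le y)\le\big(et/(xy)\big)^{x/y}\qquad(x,y>0).$$

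It follows from Chernoff's method, using $\mathbb E[e^{\theta\xi_1}\mathbf 1\{\xi_1\le y\}]\le\exp((e^{\theta y}-1)/y^2)$ and $e^{\theta y}=1+xy/t$.

Let $x_k=2^k\tau^{1/4}$ for $k\ge0$. On $F\cap\{x_k\sqrt t<|\Sigma|\le2x_k\sqrt t\}$ we have $\max_i|\xi_i|\le x_k\sqrt t/2$, since $\tau\ge12$. This event thus has probability at most $8e^2/x_k^4$. Together these events contribute at most

$$\sum_{k\ge0}32e^2t/x_k^2=O(t/\sqrt\tau).$$

Add the two contributions and use $\varphi^{t-1}(1-\varphi)\le1/t$. ∎

### C.3 Proofs of Theorem 5.2 and Corollary 5.3

Let $\ell_{j,t}$ be the quantity in Lemma 4.1 for $X_j$. We use

$$\sum_j\mathbb E_QX_j^2\le K\|U\|_2^2,\qquad\|U\|_2^2\le\frac{n-1}{n-2}V(U).$$

**Predictable estimator.** By (1),

$$\mathcal R=V(U)+\frac1T\sum_j\sum_{t=t_0}^{T-1}\ell_{j,t}.$$

We have $\sum_t\varphi^{t-1}(1-\varphi)\le1$ and $\sum_{t=t_0}^{T-1}1/t\le\log\tau$. Parts 2 and 1 of Lemma 4.1 give, respectively,

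$$\mathcal R\le V(U)+\frac{K\|U\|_2^2}T\Big(1+\frac{C\log\tau}{\sqrt\tau}\Big),$$

$$\mathcal R\le V(U)-\Big(1-\frac{t_0}T\Big)|b|^2+\frac{(1+\tau)^2K\log\tau}T\|U\|_2^2 .$$

Both claims follow from the choice of $\tau$ and from $|b|^2\le V(U)$.

**Leave-one-out estimator.** Expanding the square gives

$$\mathcal R=V(U)+\sum_j\ell_{j,T-1}+(T-1)\,\mathbb E\Big\langle\sum_j\beta_{j,1}W_j(S_1),\sum_k\beta_{k,2}W_k(S_2)\Big\rangle .$$

The other cross terms vanish on integrating over $S_1$ or $S_2$. Condition on $S_3,\dots,S_T$. Then $\beta_{j,1}=a_j(S_2)$ and $\beta_{j,2}=a_j(S_1)$, where $a_j$ is a $\frac{1+\tau}{T-1}$-Lipschitz function of $X_j$. The conditional expectation of the inner product is

$$\sum_{j,k}\big\langle\mathbb E_Q[a_kW_j],\mathbb E_Q[a_jW_k]\big\rangle\le\sum_{j,k}|\mathbb E_Q[a_kW_j]|^2\le\chi\sum_k\operatorname{Var}(a_k)\le\frac{\chi(1+\tau)^2K\|U\|_2^2}{(T-1)^2}.$$

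Apply part 2 of Lemma 4.1 with $t=t_0=T-1$. Since $\max_\varphi t\varphi^{t-1}(1-\varphi)=(1-1/t)^{t-1}$,

$$\mathcal R\le V(U)+\frac{K\|U\|_2^2}{T-1}\Big(\frac1e+O\big(T^{-1}+\tau^{-1/2}+\tau^2\chi\big)\Big).$$

Part 1 gives

$$\mathcal R\le V(U)-|b|^2+\frac{(1+\chi)(1+\tau)^2K}{T-1}\|U\|_2^2 .$$

The choice of $\tau$ proves the theorem. Corollary 5.3 follows by applying it to the one-game system, and Theorem 5.1 to $U_0=h$. ∎

## D PROOF OF THEOREM 5.4

We construct a prior under which no control helps and the sample mean is nearly the best estimate of the global mean. It uses alterations at two scales.

Both $\Phi$ and $\mathcal R_{\rm A}$ are shift invariant. After shifting the inputs of $\delta$, we may assume that $U_0$ has mean zero and $|U_0|\le1$. Put $\sigma_0=\|U_0\|_2$. By (2),

$$\mathcal R(\delta,U_0)\le\sigma_0^2-\rho+o(1).$$

Fix constants $\alpha\ge4$ and $\lambda\ge1$, to be chosen last. The $O(\cdot)$ and $o(\cdot)$ terms may depend on them.

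**The prior.** Draw $\theta\in[-\lambda,\lambda]$ with density $p(\theta)=\lambda^{-1}\cos^2(\pi\theta/2\lambda)$. This density has Fisher information $\pi^2/\lambda^2$. For a light $S$, write $\ell=U_0(S)$ and $d_\theta=\ell(1-e^{-\theta\ell})/\alpha$. Define $(y_0,y_1,y_2,y_3)=(0,-\ell,\alpha,-\alpha)$ and

$$\nu_1=e^{-\theta\ell},\qquad\nu_2=e^{\alpha\theta}-d_\theta\mathbf 1\{\theta>0\},\qquad\nu_3=e^{-\alpha\theta}+d_\theta\mathbf 1\{\theta<0\}.$$

Primes denote derivatives in $\theta$. We have $|d_\theta|\le\min(1,|\theta|)e^{|\theta|}/\alpha$ and $|d_\theta'|\le e^{|\theta|}/\alpha$. So the $\nu_j$ that contains the correction $d_\theta$ is at least $e^{\alpha|\theta|}/2$.

Given $\theta$, assign independent types to the light coalitions. Type $j\in\{1,2,3\}$ has probability $\nu_j/T$, and type $0$ has the remaining probability. Set $u_S=\ell+Ty_j$. All other values are those of $U_0$. Every light value then has the same conditional mean,

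$$\ell+\sum_jy_j\nu_j=2\alpha\sinh(\alpha\theta)=:\mu_\theta .$$

Sums over $j$ run from $1$ to $3$. Put

$$s_\theta(S)=\sum_jy_j^2\nu_j,\qquad\varepsilon_\theta(S)=\sum_j\frac{(\nu_j'-y_j\nu_j)^2}{\nu_j}.$$

Only the corrected term contributes to $\varepsilon_\theta$. Thus

$$\varepsilon_\theta(S)\le2(|\theta|+1/\alpha)^2e^{-\alpha|\theta|/2},\qquad\int\varepsilon_\theta(S)\,p(\theta)\,d\theta\le\frac{104}{\lambda\alpha^3}.\tag{7}$$

Since $\mu_\theta'=\sum_jy_j\nu_j'$, the Fisher information of one type is

$$i_\theta(S)=\frac1T\sum_j\frac{\nu_j'^2}{\nu_j}+O(T^{-2})=\frac{2\mu_\theta'-s_\theta(S)+\varepsilon_\theta(S)}T+O(T^{-2}).\tag{8}$$

**Reduction.** Let $\bar s=\mathbb E_\theta\mathbb E_Q[s_\theta\mathbf 1_{\mathcal L}]$. Let $\bar v$ be the quantity in Lemma A.1, computed given $\theta$ and then averaged over $\theta$. Then $\bar v=T\bar s+O(1)$. Since $\sigma^2\le\|U-\mu_\theta\|_2^2$ and $Q(\mathcal H)\to0$, (2) gives

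$$\mathbb E\,\mathcal R_{\rm A}(U)\le\bar v+\bar s+o(1).\tag{9}$$

Apply Lemma A.1 given $\theta$, and use $\Phi(\mathbf 1_{\mathcal L})=0$. This yields

$$\mathbb E\,\mathcal R(\delta,U)\ge\bar v+T\,\mathbb E|g|^2-o(1),\qquad g=G+\mu_\theta\zeta,\tag{10}$$

where

$$\zeta=H(\mathbf 1_{\mathcal L}),\qquad G=\delta-\Phi(U_0\mathbf 1_{\mathcal H})-H(U).$$

The vector $G$ is a function of the sampled coalitions, their types and the estimator's randomness alone.

**Van Trees with its remainder.** Let $\mathbf S=(S_1,\dots,S_T)$. Given $\mathbf S$, let $\Psi$ be the $\theta$-derivative of the joint log-density of $\theta$ and the types on $D$. This density is Lipschitz in $\theta$ and vanishes at $\pm\lambda$. Integration by parts gives $\mathbb E[g\Psi\mid\mathbf S]=-\mathbb E[\mu_\theta']\,\zeta$. Hence

$$\mathbb E|g|^2=\mathbb E\Big[|\zeta|^2\big(2\mathbb E\mu_\theta'-\mathbb E[\Psi^2\mid\mathbf S]\big)\Big]+\mathbb E|g+\Psi\zeta|^2 .\tag{11}$$

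Here $\mathbb E[\Psi^2\mid\mathbf S]=\pi^2/\lambda^2+\sum_{S\in D}\mathbb E_\theta\, i_\theta(S)$. The factor multiplying $|\zeta|^2$ in (11) is bounded. With probability tending to one, no light coalition repeats. By (7), (8) and Chebyshev's inequality, with probability tending to one this factor is at least

$$\bar s-\frac{\pi^2}{\lambda^2}-\frac{104}{\lambda\alpha^3}-o(1).\tag{12}$$

By Lemma A.2, $T\mathbb E|\zeta|^2\to1$, and the exceptional event contributes $o(1)$ to it. So $T$ times the first term of (11) is also at least (12).

**The remainder.** Restrict to $|\theta|\le1/\alpha$, which has prior mass at least $1/(\alpha\lambda)$. There $\sum_j\nu_j<4.8$. Given such a $\theta$ and any $\mathbf S$, all types on $D$ are therefore zero with probability at least $e^{-5}$, for large $T$. In that case the estimator sees $U_0$, and

$$\mu_\theta+\Psi=\mu_\theta+\frac{p'(\theta)}{p(\theta)}-\sum_{S\in D}\frac{\sum_j\nu_j'}{T-\sum_j\nu_j}.$$

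By Chebyshev's inequality, the right side is within $o(1)$ of a bounded deterministic number $k_\theta$, on a set of samples $\mathbf S$ of probability tending to one. This is uniform in $|\theta|\le1/\alpha$. Put $a=(U_0-k_\theta)\mathbf 1_{\mathcal L}$. On this set,

$$g+\Psi\zeta=[\delta(U_0)-\Phi(U_0)]-[H(a)-\Phi(a)]+o(1)\zeta .$$

Since $U_0$ has mean zero, $\|a\|_2\ge\sigma_0-o(1)$. Also $\sigma_0-\sqrt{\mathcal R(\delta,U_0)}\ge\rho/2-o(1)$. Lemma A.2 and the triangle inequality now give

$$T\,\mathbb E|g+\Psi\zeta|^2\ge\frac{\rho^2}{4e^5\alpha\lambda}-o(1).$$

Combining this with (9)–(12),

$$\mathbb E\big[\mathcal R(\delta,U)-\mathcal R_{\rm A}(U)\big]\ge\frac1\lambda\Big(\frac{\rho^2}{4e^5\alpha}-\frac{104}{\alpha^3}-\frac{\pi^2}\lambda\Big)-o(1).$$

Choose $\alpha$ and then $\lambda$, depending only on $\rho$, so that the bracket is positive. By (9), $\mathbb E\mathcal R_{\rm A}(U)\le C(\rho)T$. The left side is therefore at most $C(\rho)\,\mathsf P_{\rm A}(\delta)$. ∎

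## E PROOFS FOR SECTION 6

### E.1 A pilot for the global mean

Use the first $m\ge2$ samples as a pilot, and let $\gamma$ be their mean utility. On the remaining $T'=T-m$ samples, run an unbiased estimator of price $P'$ on the game $U-\gamma$. Combine its output with an unbiased pilot estimate, using weights $T'/T$ and $m/T$.

The result is unbiased. The second error has mean zero given the pilot, so the two errors are orthogonal. Since $\mathbb EV(U-\gamma)=V_0+\sigma^2/m$, the second stage contributes at most

$$T'V_0+\sigma^2P'',\qquad P'':=T/m+(1+1/m)P',$$

to $T\mathcal R$. We use two pilot estimates.

If the pilot uses the first $m$ rounds of the global-only estimator, predictability is preserved. Each later global-only round has variance at least $V_0$, so

$$T(\mathcal R-\mathcal R_{\rm G})\le\sigma^2P''.\tag{13}$$

If the pilot uses debiased ADALINA, it contributes at most $mV_0+4\sigma^2$ by (2). So

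$$T(\mathcal R-V_0)\le\sigma^2(P''+4).\tag{14}$$

### E.2 Proof of Corollary 6.1

The game $h_*$ is regular and vanishes at $\emptyset$ and $N$. It has $\kappa\sim\pi n/2$, while $\Lambda=o(n)$. Theorem 5.1 gives all the lower bounds. Theorem 5.2, applied to the size system, gives the upper bounds for $\mathsf P$.

For $\mathsf P_{\rm G}$, use (13) with $m=\lceil T/\sqrt n\rceil$, noting that $\sigma^2\le\frac{n-1}{n-2}\mathcal R_{\rm G}$. The resulting estimator cancels $h_*$. Indeed, the pilot contributes $O(m/T)$ to its risk, and $h_*-\gamma$ depends only on $|S|$, so its oracle risk is zero. ∎

### E.3 Proof of Corollary 6.2

Let $x_S=\mathbf 1_S-\frac{|S|}n\mathbf 1_n$. Then $|x_S|^2\le n/4$, and

$$\mathbb E_Qx_Sx_S^\top=k_n\Big(I-\frac{\mathbf 1_n\mathbf 1_n^\top}n\Big),\qquad k_n=\frac{\mathbb E_Q[|S|(n-|S|)]}{n(n-1)}.$$

The numbers $k_n$ are bounded away from zero, because $Q(n/4\le|S|\le3n/4)$ is.

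Run the plain estimator on the first $m=\lceil\sqrt{nT}\rceil$ samples. From them, form

$$\hat b=\frac1{k_nm}\sum_{t\le m}u_{S_t}x_{S_t},\qquad\hat\ell(S)=\langle\hat b,x_S\rangle .$$

This is unbiased for $\Pi U$, and

$$\mathbb E\|\hat\ell-\Pi U\|_2^2\le\frac{n\|U\|_2^2}{4k_nm}=o(1)\|U\|_2^2 .$$

The expectation of a convex function of a sum sampled without replacement is at most its expectation with replacement (Hoeffding, 1963, Theorem 4). Applied within each size, this gives $\|\hat\ell\|_4^4\le4|\hat b|^4=4\|\hat\ell\|_2^4/k_n^2$.

Let $h$ be $\hat\ell$ clipped at $\pm M\|\hat\ell\|_2$, with $M=6/(k_n\epsilon)$. The fourth-moment bound gives

$$\|h-\hat\ell\|_2\le\frac\epsilon3\|\hat\ell\|_2,\qquad\|h\|_\infty\le\frac32M\|h\|_2 .$$

On the remaining samples, run $\delta^{\rm pred}$ with the one-game system of $h/\|h\|_2$, using no control if $h=0$. By Theorem 5.2, applied given the pilot, the combined estimator has price $O(M^2)$. Its risk is at most

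$$\mathbb E\|U-h\|_2^2+o(1)\|U\|_2^2\le\Big(\|U-\Pi U\|_2+\frac\epsilon3\|U\|_2\Big)^2+o(1)\|U\|_2^2 .$$

This proves the upper bound. For the lower bound, apply Theorem 5.1 to the normalized game $\mathbf 1\{1\in S\}-\mathbf 1\{2\in S\}$. It is uniformly bounded and is fixed by $\Pi$. ∎

### E.4 Proof of Corollary 6.3

Part 1 is Theorem 5.1 for $h_*$, with $\kappa\sim\pi n/2$ and $\Lambda=o(n)$.

In part 2, SLICE has $c_t=\gamma_tz+c_t'$, where

$$c_t'(S)=\beta_{1,|S|,t}\big(\ell_t(S)z_S-\mathbb E_Q[\ell_tz\mid|S|]\big),\qquad\ell_t(S)=\langle b_t,\mathbf 1_S\rangle .$$

Its vector $b_t$ is a linear combination of vectors $x_S$, so $b_t\perp\mathbf 1_n$. Hence $\ell_t$ has mean zero within each size. Within a size, the mean of $z$ is parallel to $\mathbf 1_n$ and $\langle z_S,\mathbf 1_n\rangle$ is constant. It follows that $\langle z,c_t'\rangle_Q=0$.

Let $\delta'$ be the predictable estimator with controls $c_t'$. By (1), for every game,

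$$\mathcal R(\delta',U)-V(U)=\mathcal R(\mathrm{SLICE},U)-\mathcal R_{\rm G}(U).$$

Thus $\mathcal R(\delta',U_0)\le1-\rho$. For large $n$, Theorem 5.1 provides a game on which the common difference is positive. ∎

### E.5 Proof of Corollary 6.4

If $M^2\ge(e+\epsilon)\log(T/B)$, Theorem 5.1 gives $\mathsf P_{\rm G}\ge(1/e-o(1))M^2-\Lambda>0$ for large $n$.

If $M^2\le(e-\epsilon)\log(T/B)$, then $M^2=o(\min(n,T))$. Use the ADALINA pilot with $m=\lceil T/\sqrt\Lambda\rceil$, followed by $\delta^{\rm loo}$ with the one-game system of $h$. By (14), for large $n$ and every game,

$$T(\mathcal R-V_0)\le\sigma^2\big(4+\sqrt\Lambda+(1/e+o(1))M^2\big)\le\sigma^2\Lambda .$$

So (3) gives $\mathcal R\le\mathcal R_{\rm G}$.

On the game $h$, the pilot contributes $o(1)$ to the risk. The second stage has oracle risk at most $\gamma^2$, whose expectation is $1/m$. By Theorem 5.2, the estimator cancels $h$. ∎

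## F EXTENDED RELATED WORK

### F.1 The cost of fitted controls

Lavenberg & Welch (1981) give the variance inflation of least-squares control variates for Gaussian data. Mani et al. (2026) derive the exact finite-sample variance of a cross-fitted version of PPI++ (Angelopoulos et al., 2023). They find a relative loss of order $1/T$ when the control is uninformative. Liu et al. (2026) expand the MSE of semi-value estimators to first order and bound the remainder from above for Hájek-type and least-squares estimators. These results concern specified procedures. Theorem 5.1 covers every unbiased procedure, and Theorem 5.2 attains its constants without a kurtosis assumption on the game.

### F.2 Sources of the techniques

Lemma A.1 is the orthogonality argument of Godambe & Joshi (1965), with the nonnegative remainder retained. Hiding a change of mean in rare large values goes back to Bahadur & Savage (1956). Turning a gain at one parameter into a loss at another follows the pattern of constrained risk inequalities (Brown & Low, 1996). Section D combines Blyth's (1951) method with the van Trees argument (Gill & Levit, 1995).

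Self-normalized gating comes from SLICE. Soft thresholding (Donoho & Johnstone, 1994), leave-one-out adjustment (Wu & Gagnon-Bartsch, 2018) and scalar calibration of a fitted predictor (Angelopoulos et al., 2023) are established tools. To our knowledge, Lemma 4.1, the two-scale prior and the resulting prices are new.

## G LIMITATION AND FUTURE WORK

The results are asymptotic and cover the Shapley and Banzhaf values under i.i.d. sampling from $Q$. They do not cover biased estimators, stratified designs or chosen queries. The predictable constant assumes that rounds receive equal weights.

The hard games of Theorem 5.1 contain values of order $T\|U_0\|_1$, and those of Theorem 5.4 contain values of order $T$. For a scale-equivariant estimator, they can be rescaled into $[-1,1]$ without changing any risk ratio. SLICE is scale equivariant apart from its numerical ridge term. An estimator tuned to a known bound $C$ is constrained by our argument only if it also gains on a game whose alterations stay within $[-C,C]$.

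For controls that are not flat, our lower bound involves $\|h\|_1^{-2}$ and our upper bound involves $\|h\|_\infty^2$. The exact price remains open there, as does the best $c(\rho)$ in Theorem 5.4. Finally, centering the clipped control of Corollary 6.2 needs no utility queries, but we do not claim that it can be done in linear time.
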